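# The Limits of Implicit Regularization and Anti-Regularization of Feedback Alignment for Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Girotti, Mitliagkas and Gidel found that the initialization of Feedback Alignment (FA) can reverse the order in which the singular components of a linear network evolve. We determine how far this effect goes in their decoupled setting, for initializations that do not depend on the data. FA can be made to learn each singular value $\lambda$ in an arbitrarily sharp step, at a prescribed continuous time $T(\lambda)$, **if and only if $\lambda T(\lambda)$ is nondecreasing**. Thus every order of learning occurs, and regularization is bounded while anti-regularization is not. The construction lets a component take the wrong sign by an arbitrarily small amount. If this is forbidden, only $T(\lambda)=c/\lambda$ survives, and the mean learning time of a larger component is less than $16/9$ times that of a smaller one. This constant is optimal. Finally, at precision $\varepsilon$, an explicit reversed schedule takes depth $\Theta(\log(1/\varepsilon))$, while for general Lipschitz schedules depth polynomial in $1/\varepsilon$ is necessary and sufficient.

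## 1 Introduction

Gradient Descent (GD) trains a network by sending errors backwards through the transposes of the forward weights, to which a biological synapse has no evident access. Feedback Alignment (Lillicrap et al., 2016) uses fixed matrices instead. Even when both algorithms reach the same predictor, they may acquire its components in different orders. The order decides what an early-stopped network has learned.

Consider a linear network $\hat y=W_L\cdots W_1x$ with $L\ge2$, square loss and whitened inputs. Put $W_{[1:\ell]}=W_\ell\cdots W_1$ and $\Sigma_{xy}=\mathbb E[yx^\top]$. With feedback matrices $M_1,\dots,M_{L-1}$ and $M_L=I$, the FA flow is
$$\dot W_\ell=M_\ell\,(\Sigma_{xy}-W_{[1:L]})\,W_{[1:\ell-1]}^\top,\qquad \ell=1,\dots,L.\tag{1}$$

Girotti et al. (2021) study (1) under a *spectral hypothesis*. For a singular value decomposition $\Sigma_{xy}=U\operatorname{diag}(\lambda_i)V^\top$, they assume
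$$M_\ell=R_\ell D_\ell U^\top,\qquad W_\ell(0)=R_\ell\tilde W_\ell R_{\ell-1}^\top .$$
Here the $R_\ell$ have orthonormal columns, $R_0=V$, $R_L=U$, each $\tilde W_\ell$ is diagonal, and each $D_\ell$ is positive diagonal. Every singular value $\lambda$ then has its own scalar system
$$\dot\theta_\ell=d_\ell\,(\lambda-w_\lambda)\,\theta_{\ell-1}\cdots\theta_1,\qquad w_\lambda=\theta_L\cdots\theta_1,\qquad\theta_\ell(0)=a_\ell,\tag{2}$$
with $d_\ell>0$ and $d_L=1$.

For $L=2$, their Theorem 7 gives initial values for which $\theta_1$ jumps, in a scaling limit, at a time that increases with $\lambda$. They call this *implicit anti-regularization*. That initialization lies exponentially close to an unstable equilibrium which depends on $\lambda$. Moreover, the jump is in a hidden weight: the predictor $w_\lambda$ equals $\lambda$ both before and after it. We ask which orders and times of learning are possible for the predictor itself, when it starts at zero and one initialization must serve all datasets.

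**Related and previous work.** GD from small weights learns large singular values first (Saxe et al., 2014; Gissin et al., 2020). With two layers, the limiting times are proportional to $1/\lambda$ (Gidel et al., 2019). Berthier and Pillaud-Vivien (2026) study incremental learning for mirror flows.

For FA, the reduction of (2) to one polynomial equation is due to Baldi et al. (2018), and is also used by Girotti et al. Other work treats alignment and convergence (Refinetti et al., 2021; Song et al., 2021), low-rank solutions (Garg and Vempala, 2022), conservation laws (Robertson and Koyejo, 2024) and rank collapse (Boeshertz et al., 2026). To our knowledge, the two-layer example above remains the only theorem on reversed learning in FA. It is the reference given for this effect by Safaai et al. (2026).

Our proofs borrow the negative Schwarzian derivative from interval dynamics (Singer, 1978), the use of layers as folds (Telgarsky, 2016), and the counting of sign patterns (Goldberg and Jerrum, 1995). Kidger and Lyons (2020) approximate the reciprocal with two squaring units per layer. We need a version with one unit and with control of derivatives.

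**Our contributions.**

- We characterize all continuous schedules of incremental learning that data-independent initializations can produce in the decoupled setting (Theorem 4). They include every order of the components.
- We show that the answer changes abruptly when no component may take the wrong sign, and we find the optimal anti-regularization constant $16/9$ for that case (Theorem 6).
- We prove that at bounded depth the predictor in (2) cannot approach a step function, for any initialization. We give upper and lower bounds on the depth that is needed (Theorems 7–9).

## 2 Warm-up: Shallow networks

When $w_\lambda(0)=0$, we measure the speed of learning by the *mean learning time*
$$\bar T(\lambda)=\int_0^\infty\Big(1-\frac{w_\lambda(t)}{\lambda}\Big)\,dt .$$
For a step from $0$ to $\lambda$, this is the time of the step.

**Proposition 1.** *Let $L=2$ and $a_1=0$. For every $d_1>0$ and $a_2\in\mathbb R$, the function $\bar T$ is strictly decreasing on $(0,\infty)$.*

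*Proof.* Let $s(t)=\int_0^t(\lambda-w_\lambda)$. Then $\theta_1=d_1s$ and $\theta_2=a_2+d_1s^2/2$. Hence $\dot s=\lambda-P(s)$, where $P(s)=d_1a_2s+d_1^2s^3/2$. So $s(t)$ increases to the first positive root $s_\lambda$ of $P-\lambda$, and this root increases with $\lambda$. Finally, $1/\bar T(\lambda)=P(s_\lambda)/s_\lambda=d_1a_2+d_1^2s_\lambda^2/2$. ∎

The next section explains why data independence leads to $a_1=0$. Data-independent anti-regularization therefore needs more than two layers.

## 3 Deep networks

An *oblivious scheme* of depth $L$ is a choice
$$M_\ell=d_\ell Q_\ell,\qquad W_1(0)=0,\qquad W_\ell(0)=a_\ell\,Q_\ell Q_{\ell-1}^\top\quad(\ell\ge2),\tag{3}$$
where the $Q_\ell$ have orthonormal columns, $Q_L=I$, $d_\ell>0$, $d_L=1$ and $a_\ell\in\mathbb R$. We put $a_1=0$. For example, one may take every $Q_\ell=I$.

**Proposition 2.** *Under an oblivious scheme, for every $\Sigma_{xy}$ with singular value decomposition $\sum_{i=1}^k\lambda_iu_iv_i^\top$,*
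$$W_{[1:L]}(t)=\sum_{i=1}^kw_{\lambda_i}(t)\,u_iv_i^\top,$$
*where $w_\lambda$ is given by (2). Conversely, let all layers be square of size at least $2$. If fixed matrices $M_\ell,W_\ell(0)$ satisfy the spectral hypothesis for every $\Sigma_{xy}$, then they form an oblivious scheme.*

So (3) is the data-independent case of the setting of Girotti et al.

A *chain* is a composition of real polynomials of degree one or two. Its *length* is the number of factors of degree two.

**Proposition 3.** *For any constants $d_\ell$ and initial values $a_\ell$, there is a polynomial $P$, independent of $\lambda$, such that*
$$w_\lambda(t)=P(s(t)),\qquad\dot s=\lambda-P(s),\qquad s(0)=0.\tag{4}$$
*It has degree $2^L-1$ and positive leading coefficient. The polynomials $P$ of oblivious schemes of depth $L$ are exactly the derivatives of $G(s^2)$, where $G$ is a chain of length $L-1$ with positive leading coefficient.*

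Both propositions are proved in Appendix A. We call $P$ the *link*. If $P(0)<\lambda$, then $s(t)$ increases to $s_\lambda=\min\{s>0:P(s)=\lambda\}$. In that case $w_\lambda<\lambda$ at all times, $w_\lambda(t)\to\lambda$, and
$$\int_0^\infty(\lambda-w_\lambda)\,dt=s_\lambda.\tag{5}$$

## 4 Implicit regularization phenomena

Fix $\Lambda=[\alpha,\beta]$ with $0<\alpha<\beta$. A *schedule* is a continuous function $T:\Lambda\to(0,\infty)$. The distance of a learning curve from a step at time $\tau$ is
$$\mathcal E(\lambda,\tau)=\int_0^\infty\big|w_\lambda(t)-\lambda\,\mathbb I_{\{t>\tau\}}\big|\,dt.$$
An oblivious scheme *$\varepsilon$-follows* $T$ if $\mathcal E(\lambda,T(\lambda))\le\varepsilon$ for all $\lambda\in\Lambda$. A schedule is *realizable* if it can be $\varepsilon$-followed for every $\varepsilon>0$.

By Proposition 2, a scheme that $\varepsilon$-follows $T$ satisfies the nuclear norm bound
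$$\int_0^\infty\Big\|W_{[1:L]}(t)-\sum_{i:\,T(\lambda_i)<t}\lambda_iu_iv_i^\top\Big\|_*\,dt\le k\varepsilon\tag{6}$$
for every $\Sigma_{xy}$ of rank $k$ whose nonzero singular values lie in $\Lambda$.

### 4.1 Case $w_\lambda\ge-\varepsilon$: learning in any order

**Theorem 4.** *A schedule $T$ is realizable if and only if $\lambda\mapsto\lambda T(\lambda)$ is nondecreasing. In that case, for each $\varepsilon\in(0,1)$, some oblivious scheme $\varepsilon$-follows $T$ and satisfies $w_\lambda(t)\ge-\varepsilon$ for all $\lambda\in\Lambda$ and $t\ge0$.*

*If $T$ is also Lipschitz, this scheme can have depth at most $K\varepsilon^{-C}$. Here $C$ is absolute, and $K$ depends only on $\Lambda$, on the Lipschitz constant, and on positive upper and lower bounds for $T$.*

The condition says that $T(\mu)/T(\lambda)\le\lambda/\mu$ for $\mu<\lambda$. Hence no oblivious scheme, at any depth, delays small components more than two-layer GD does in the limit of small weights. There is no bound in the other direction, since every increasing schedule is realizable.

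Necessity follows quickly from (5). For sufficiency, we build a link that is almost zero except on narrow spikes, with a spike of height about $\mu$ at position $\mu T(\mu)$ for each $\mu$ in a fine grid. By (4), $s$ moves at speed close to $\lambda$, crosses the lower spikes quickly, and stops at the first spike that reaches $\lambda$. The crossings are brief transients in $w_\lambda$, and they are counted in $\mathcal E$.

The difficulty is that the link must be the derivative of a chain. A chain has width one, and points identified by one factor are never separated again. Appendix B obtains independently prescribed spikes by folding their positions onto one another, one at a time.

**Corollary 5.** *Let $\lambda_1,\dots,\lambda_k\in\Lambda$ be distinct.*

1. *For every permutation $\pi$, some realizable schedule has $T(\lambda_{\pi(1)})<\dots<T(\lambda_{\pi(k)})$.*
2. *For every $A\subseteq\{1,\dots,k\}$, there is $c>0$ such that oblivious schemes make*
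$$\int_{1-c}^{1+c}\Big\|W_{[1:L]}(t)-\sum_{i\in A}\lambda_iu_iv_i^\top\Big\|_*\,dt$$
*arbitrarily small, uniformly in the singular vectors.*

*Proof.* If $g$ is Lipschitz and $c>0$ is small, then $T=1+cg$ satisfies the condition of Theorem 4. For the first claim, take $g(\lambda_{\pi(i)})=i$. For the second, take $g(\lambda_i)=-1$ for $i\in A$ and $g(\lambda_i)=1$ otherwise, and use (6). ∎

Early stopping can therefore select any set of components.

GD from the same initial weights cannot do this. Its flow conserves $\theta_\ell^2-\theta_1^2=a_\ell^2$, so that, unless it is stationary,
$$\dot w=(\lambda-w)H(w),\qquad H=\sum_\ell\prod_{j\ne\ell}\theta_j^2>0 .$$
The function $H$ increases with $w\ge0$, because both $H$ and $w^2$ increase with $\theta_1^2$. The time needed to reach $\rho\lambda$, for $0<\rho<1$, is $\int_0^\rho\frac{dz}{(1-z)H(\lambda z)}$, which decreases with $\lambda$.

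### 4.2 Case $w_\lambda\ge0$: a sharp barrier

The allowance $w_\lambda\ge-\varepsilon$ in Theorem 4 cannot be removed. The condition $w_\lambda\ge0$ means that the error of that component never exceeds its initial value.

**Theorem 6.**

1. *Suppose that an oblivious scheme of any depth has $w_\lambda(t)\ge0$ for some $\lambda>0$ and all $t$. Then $w_\lambda$ is nondecreasing, and*
$$\bar T(\lambda)<\tfrac{16}{9}\,\bar T(\mu)\qquad\text{for all }0<\mu<\lambda.$$
2. *No smaller constant can replace $16/9$.*
3. *A schedule $T$ is realizable by schemes with $w_\lambda\ge0$ for all $\lambda\in\Lambda$ if and only if $T(\lambda)=c/\lambda$ for some $c>0$. Zero initialization, with a suitable $d_1$, follows this schedule with error $O(2^{-L})$.*

The proof is in Appendix C. Girotti et al. gave evidence that their initialization, which includes zero weights, favors the usual order. For zero weights, part 3 gives step-by-step learning in that order as the depth grows.

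## 5 The role of depth

The first lower bound covers all initial values, including those that depend on $\lambda$ or have $a_1\ne0$.

**Theorem 7.** *Every solution of (2) satisfies, for all $\lambda,\tau>0$,*
$$\mathcal E(\lambda,\tau)\ge\frac{\lambda\tau}{50\cdot4^L}.$$

This inequality is invariant under rescaling of time. So the step limit of Girotti et al. cannot be upgraded to an $L^1$ step limit of the predictor, at depth two or at any other fixed depth. The logarithmic depth that it requires is, up to a constant factor, enough for a complete reversal.

**Theorem 8.** *Let $\Lambda\subset(0,1)$. The increasing schedule $T(\lambda)=(1-\lambda^2)^{-1/2}$ is $\varepsilon$-followed by an explicit oblivious scheme of depth $6\log_2(1/\varepsilon)+O_\Lambda(1)$.*

General schedules cost much more.

**Theorem 9.** *For all small $\varepsilon$, there is a realizable $1$-Lipschitz schedule $T:[1,2]\to[\frac12,\frac32]$ that no oblivious scheme of depth at most $\varepsilon^{-1/2}/5$ can $\varepsilon$-follow.*

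Thus the depth in Theorem 4 is optimal up to the value of the exponent. The three proofs are in Appendix D.

## 6 Discrete dynamics

The constructions carry over to the midpoint discretization of Girotti et al.:
$$\theta_\ell^{(n+1)}=\theta_\ell^{(n)}+\eta\,d_\ell\,(\lambda-w^{(n)})\prod_{j<\ell}\frac{\theta_j^{(n)}+\theta_j^{(n+1)}}2,\qquad w^{(n)}=\theta_L^{(n)}\cdots\theta_1^{(n)}.$$

**Proposition 10.** *For a fixed oblivious scheme and $\lambda>0$, the function $t\mapsto w^{(\lfloor t/\eta\rfloor)}-w_\lambda(t)$ tends to $0$ in $L^1(0,\infty)$ as $\eta\to0$.*

*Proof.* The increment of $\theta_{\ell+1}$ is $d_{\ell+1}/(2d_\ell)$ times the increment of $\theta_\ell^2$. So the relations (7) of Appendix A hold exactly, and $w^{(n)}=P(s_n)$ with $s_0=0$ and $s_{n+1}=s_n+\eta(\lambda-P(s_n))$. For small $\eta$ this update map is increasing on $[0,s_\lambda]$, so $s_n\uparrow s_\lambda$.

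Therefore $\lambda-w^{(\lfloor t/\eta\rfloor)}$ is nonnegative and has integral $s_\lambda$. It converges pointwise to $\lambda-w_\lambda$, by the convergence of Euler's method. Equation (5) and Scheffé's lemma finish the proof. ∎

## 7 Final discussion

For deep decoupled FA, the preference for principal components comes from the initialization. The learning rule imposes only one constraint on a schedule, namely that the accumulated error $\lambda T(\lambda)$ is nondecreasing. Strong anti-regularization requires some component to point the wrong way, but by an amount that can be arbitrarily small.

Our initializations are designed, and we make no claim about random ones. We also do not treat feedback that couples different singular directions. The best exponent in Theorem 4 remains open; by Theorem 9 it is at least $1/2$.

## Appendix A. Reduction to the link

### A.1 Proof of Proposition 2

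Complete $u_1,\dots,u_k$ to an orthonormal basis, and put $\lambda_i=0$ for $i>k$. Let $\theta^i_\ell$ solve (2) with $\lambda=\lambda_i$. Substitution shows that
$$W_1=Q_1\sum_{i\le k}\theta^i_1u_iv_i^\top,\qquad W_\ell=Q_\ell\Big(\sum_i\theta_\ell^iu_iu_i^\top\Big)Q_{\ell-1}^\top\quad(\ell\ge2)$$
solve (1) with the initial values (3).

For the converse, apply the spectral hypothesis to $\Sigma_{xy}=uv^\top$, for arbitrary unit vectors $u,v$. Every $u$ is then an eigenvector of $M_\ell^\top M_\ell$. So $M_\ell=d_\ell Q_\ell$ with $Q_\ell$ orthogonal, and $R_\ell=Q_\ell U$. For $\ell\ge2$, every $u$ is an eigenvector of $Q_\ell^\top W_\ell(0)Q_{\ell-1}$, so this matrix is scalar. Finally, $Q_1^\top W_1(0)v$ is parallel to every $u$, so it vanishes. ∎

### A.2 Proof of Proposition 3

Define polynomials in $s$ by
$$\theta_1=a_1+d_1s,\qquad\theta_{\ell+1}=a_{\ell+1}+\frac{d_{\ell+1}}{2d_\ell}\big(\theta_\ell^2-a_\ell^2\big).\tag{7}$$
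By induction, $d\theta_\ell/ds=d_\ell\,\theta_{\ell-1}\cdots\theta_1$. Put $P=\theta_L\cdots\theta_1=(\theta_L^2/2)'$. It has the stated degree and sign. The solution of (4) is therefore bounded, and inserting it in (7) gives the solution of (2). If $a_1=0$, then $\theta_L^2/2=G(s^2)$ with $G$ as stated.

Conversely, let such a $G$ be given. Completing the square in one factor after another gives
$$G(s^2)=c\,p_L(s)^2+c',\qquad p_1=s,\qquad p_{\ell+1}=p_\ell^2+b_\ell,\tag{8}$$
with $c>0$. Given feedback constants, put
$$e_1=d_1,\qquad e_{\ell+1}=\frac{d_{\ell+1}}{2d_\ell}e_\ell^2,\qquad a_\ell=e_\ell\,p_\ell(0).$$
Then (7) gives $\theta_\ell=e_\ell p_\ell$. With the other constants fixed, $e_L$ is a positive multiple of a positive power of $d_1$. Choose $d_1$ so that $e_L^2=2c$. ∎

One may also prescribe all the $d_\ell$ and change only the unit of time. Indeed, replacing $G(s^2)$ by $\tau G(s^2/\tau^2)$ multiplies $c$ by $\tau^{1-2^L}$ and replaces $w_\lambda(t)$ by $w_\lambda(t/\tau)$.

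### A.3 A criterion for learning in one step

**Lemma 11.** *Let $P(0)=0$, let $\lambda,\kappa>0$, and let $0<\delta<\lambda\tau$. Suppose that $P\le\lambda-\kappa$ on $[0,\lambda\tau-\delta]$ and that $s_\lambda\le\lambda\tau+\delta$. Then*
$$\mathcal E(\lambda,\tau)\le3\delta+\frac2\kappa\int_0^{\lambda\tau}|P|.$$

*Proof.* Let $x=\lambda\tau-\delta$, and define $t_0$ by $s(t_0)=x$. Then
$$A:=\int_0^{t_0}|w_\lambda|\,dt=\int_0^x\frac{|P|}{\lambda-P}\,ds\le\frac1\kappa\int_0^{\lambda\tau}|P|.$$
Since $x=\lambda t_0-\int_0^{t_0}w_\lambda$, we have $\lambda|t_0-\tau|\le A+\delta$. Also $\int_{t_0}^\infty(\lambda-w_\lambda)=s_\lambda-x\le2\delta$. Hence
$$\mathcal E(\lambda,\tau)\le\mathcal E(\lambda,t_0)+\lambda|t_0-\tau|\le2A+3\delta.\qquad∎$$

## Appendix B. Realizable schedules

Throughout this appendix, $B\ge100$ and $I=[-2,2]$. Exponents written $O(1)$ are absolute.

We use the following consequence of the chain rule. Consider a composition of a bounded number of maps, each with $C^2$ norm at most $B^{O(1)}$ on a $B^{-O(1)}$-neighborhood of its arguments. Replace each map by a $C^1$ approximation with error $\zeta\le B^{-C}$, where $C$ is large. Then the composition changes by at most $\zeta B^{O(1)}$ in $C^1$.

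### B.1 Two building blocks

**Lemma 12.** *Let $b\in[1/B,B]$. The functions $1/x$ and $x+b^2/x$ can be approximated within $1/B$ in $C^1([1/B,B])$ by chains of length $B^{O(1)}$.*

*Proof.* Let $\tau\ge1$, $n\ge4\tau^2$ and $h=\tau/n$. For $x_0=x\in(0,1]$, put $x_{i+1}=x_i-hx_i^2$. Then $0<x_i\le1$ and
$$\frac1{x_{i+1}}-\frac1{x_i}=\frac h{1-hx_i}\in[h,\,h+2h^2].$$
Thus $x_n/x=(1+O(h))/(1+\tau x)$. Next, $(1-2hx_i)/(1-hx_i)^2\in[1-4h^2,1]$ and $\prod_{i<n}(1-hx_i)=x_n/x$. So
$$\frac{dx_n}{dx}=\prod_{i<n}(1-2hx_i)=\big(1+O(nh^2)\big)\Big(\frac{x_n}x\Big)^2.$$
The chain $x\mapsto x_n$ is therefore within $O(\tau^2/n)$ of $x/(1+\tau x)$ in $C^1([0,1])$. For $\tau=B^2-1$, affine changes of the argument and the value turn this function into the reciprocal on $[1/B,B]$. Taking $n=B^{O(1)}$ proves the first claim.

For the second, write
$$x+\frac{b^2}x=\frac{4b}{1-m^2}-2b,\qquad m=1-\frac{2b}{x+b}.$$
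The denominators $x+b$ and $1-m^2=4bx/(x+b)^2$ lie in $[B^{-4},2B]$. Approximate the two reciprocals by the first claim, with a large fixed power of $B$ in place of $B$. ∎

**Lemma 13.** *For $z\in[-1,0]$, there is a chain $\chi$ of length $B^{O(1)}$ such that, on $I$,*
$$|\chi(x)-\max(x,z)|\le1/B,\qquad|\chi'(x)|\le2,$$
*and $|\chi'(x)-1|\le1/B$ whenever $x\ge z+1/B$.*

*Proof.* Put $Z=z+2$, $n=\lceil B^5\rceil$, $a=Z/n$, $\xi=1/(4B)$, and
$$f(u)=\frac{u^2}{u+a}=u-a+\frac{a^2}{u+a}.$$
For $u\ge0$ we have $\max(0,u-a)\le f(u)\le u$, $0\le f'\le1$ and $|f''|\le2/a$. Write $f^i$ for the iterates of $f$.

If $u\ge Z+\xi$, then $f^i(u)\ge\xi$ for all $i\le n$. Hence
$$0\le f^n(u)-(u-Z)\le\frac{na^2}\xi\le\xi,\qquad0\le1-(f^n)'(u)\le\frac{na^2}{\xi^2}\le\xi.$$
If $0\le u\le Z+\xi$, monotonicity gives $0\le f^n(u)\le2\xi$. So $z+f^n(x+2)$ has the required properties with errors at most $1/(2B)$, and its derivative lies in $[0,1]$.

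Let $\zeta=B^{-C}$. By Lemma 12, after adding a small constant, there is a chain $\tilde f$ with $0\le\tilde f-f\le\zeta$ and $|\tilde f'-f'|\le\zeta$ on $[0,5]$. For $u\in[0,4]$ and $i\le n$, induction gives $0\le\tilde f^i(u)-f^i(u)\le i\zeta$. In particular these orbits stay in $[0,5]$.

Corresponding factors in the chain rule for $\tilde f^n$ and $f^n$ differ by at most $\zeta'=\zeta(1+2n/a)$. The two derivatives thus differ by at most $(1+\zeta')^n-1$. Take $C$ to be a large absolute constant and $\chi(x)=z+\tilde f^n(x+2)$. ∎

### B.2 One fold

The next chain folds a window around $0$ onto a neighborhood of a point close to $q$. It has a prescribed slope on the window and nearly preserves distances to the right of $q$.

**Lemma 14.** *There are numbers $B^{-O(1)}\le\rho\le\delta\le B^{-7}$, depending only on $B$, with the following property. For $q\in[1/B,1]$ and $r\in[1/B,B]$, there is a chain $\Phi$ of length $B^{O(1)}$ with $\Phi(0)=0$, $\Phi(I)\subseteq I$ and $|\Phi'|\le B^{O(1)}$ on $I$, such that:*

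1. *On the window $[-\delta,\delta]$, $|\Phi'+r|\le r/B$.*
2. *On the right branch $[q/2,2]$, $|\Phi'-1|\le1/B$ and $|\Phi(x)-(x-q)|\le1/B$. Also $\Phi(q/2)<0$.*
3. *On the rest of $I$, $|\Phi|\ge\rho$.*
4. *On $[-2,q/2]$, $\Phi\le1/B$.*

*Proof.* We first construct a rational model. Put $a=B^{-3}$ and
$$g(x)=x-\frac{(1-a)ax}{x+a},\qquad\text{so that}\qquad g'(x)=1-\frac{(1-a)a^2}{(x+a)^2}.$$
Then $g(0)=0$ and $g'(0)=a$. For $x\ge0$, we have $a\le g'\le1$ and $x-a\le g\le x$. Let $p=g(q)\in[q-a,q]$ and $v=ap/r\in[B^{-6},qB^{-2}]$. Define
$$\phi=\frac{g\,(g-p)}{g+v}=(g+v)+\frac{v(v+p)}{g+v}-2v-p,\qquad\text{so that}\qquad\phi'=g'\Big(1-\frac{v(v+p)}{(g+v)^2}\Big).$$
Then $\phi(0)=\phi(q)=0$ and $\phi'(0)=-r$.

For $x\ge q/2$, we have $g\ge q/3$ and $g'\ge1-4B^{-4}$. Since $v(v+p)\le2q^2B^{-2}$, this gives
$$1-19B^{-2}\le\phi'(x)\le1\qquad(x\ge q/2).$$
It follows that $|\phi(x)-(x-q)|\le38B^{-2}$ on $[q/2,2]$, that $\phi(q/2)\le-q/3$, and that $0\le\phi\le2-q$ on $[q,2]$.

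On $[-3B^{-7},3]$, we have $x+a\ge a/2$ and $g+v\ge v/2$, so $\phi$ has $C^2$ norm $B^{O(1)}$ there. Fix $\delta=B^{-C_1}$, with $C_1\ge7$ absolute, such that $|\phi'+r|\le rB^{-2}$ on $[-3\delta,3\delta]$. Put $\rho=\delta B^{-5}$ and $\phi_0(x)=\phi(\max(x,-2\delta))$. Then:

- On $[-2,0]$, $0\le\phi_0\le3r\delta$.
- On $[-2,-\delta]$, $\phi_0\ge r\delta/2\ge2\rho$.
- On $[0,q]$, $-1\le\phi_0\le0$.
- On $[\delta,q/2]$, we have $g\ge a\delta$, $p-g\ge q/3$ and $g+v\le2$. So $\phi_0\le-a\delta q/6\le-2\rho$.

Thus $\phi_0$ maps $I$ into $[-1,2-1/B]$ and satisfies properties 1–4 with margins at least $B^{-O(1)}$.

Up to translations, $\phi$ is a composition of two maps of the form $x+b^2/x$. By Lemma 12, some chain $\tilde\phi$ is within $\zeta=B^{-C}$ of $\phi$ in $C^1([-3\delta,3])$. Let $\chi$ be given by Lemma 13, with $z=-2\delta$ and with $1/\zeta$ in place of $B$. Put
$$\Phi=\tilde\phi\circ\chi-\tilde\phi(\chi(0)).$$
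Then $\Phi(0)=0$ and $|\Phi'|\le B^{O(1)}$ on $I$. Moreover, $\Phi$ is within $\zeta B^{O(1)}$ of $\phi_0$, both uniformly on $I$ and in $C^1([-\delta,2])$. A large absolute $C$ completes the proof. ∎

### B.3 Prescribed spikes

**Lemma 15.** *Let $N\ge100$. Let $y_1<\dots<y_k$ lie in $[1/N,1-1/N]$, with gaps at least $1/N$, and let $h_1,\dots,h_k\in[1/N,N]$. Put $\sigma_j=(-1)^{k-j}$ and $V_j=[y_j-N^{-2},y_j+N^{-2}]$. There is a chain $G$ of length $N^{O(1)}$, with positive leading coefficient, such that:*

1. *$|G'|\le1/N$ on $[0,1]\setminus\bigcup_jV_j$.*
2. *$\sigma_jG'\ge-1/N$ on $V_j$, and $\big|\max_{V_j}\sigma_jG'-h_j\big|\le1/N$.*

*Proof.* Note that $k\le N$. Take $B=N^5$. For $i<k$, let $\Phi_i$ be given by Lemma 14 with $q_i=y_{i+1}-y_i$ and $r_i=h_i/h_{i+1}$. For $y\in[0,1]$, define
$$x_1=y-y_1,\qquad x_{i+1}=\Phi_i(x_i),\qquad Z(y)=x_k.$$
All the $x_i$ lie in $I$, and $|Z'|\le B^{O(k)}$.

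Say that $y$ has *type $j$* if $x_i$ lies on the right branch of $\Phi_i$ for all $i<j$, and $|x_i|\le\delta$ for all $j\le i\le k$. We have $\sum_{i<j}q_i=y_j-y_1$ and $\prod_{i=j}^{k-1}(-r_i)=\sigma_jh_j/h_k$. So properties 1 and 2 of Lemma 14 give, for a point of type $j$,
$$|y-y_j|\le k/B\le N^{-4},\qquad|\sigma_jh_kZ'(y)-h_j|\le2kh_j/B\le2N^{-3}.\tag{9}$$

*Step 1: every $y$ with $|Z(y)|<\rho':=\rho/(2N^2)$ has a type.* Let $j$ be the least index such that $x_j,\dots,x_k$ all lie in $[-\delta,\delta]$. Since $\Phi_i(0)=0$, property 1 gives $|x_j|\le2(h_k/h_j)|x_k|<\rho$. If $j>1$, then $x_{j-1}$ is outside the window, so property 3 puts it on the right branch. Hence $x_{j-1}\ge1/(2N)>1/B$. Property 4 now puts $x_{j-2}$ on the right branch, and so on down to $x_1$.

*Step 2: $Z$ has a zero of each type $j$.* Set $x_j=\dots=x_k=0$, and solve $\Phi_i(x_i)=x_{i+1}$ backwards on the right branches. The image of the $i$-th right branch contains $[0,2-q_i-1/B]$. By induction,
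$$0\le x_{i+1}\le y_j-y_{i+1}+(j-i-1)/B\le1-q_i+k/B,$$
so each step is possible. The point $y=y_1+x_1$ is within $k/B$ of $y_j$, and so lies in $[0,1]$.

*Step 3: suppressing everything except the zeros.* Let $m\ge2$ be a power of two, and let $M=2^m$. The polynomial $f(u)=-(1-u^m)^M$ is a chain of length $m+\log_2m$. On $(0,1)$,
$$f'(u)=mMu^{m-1}(1-u^m)^{M-1},\qquad(\log f')''\le-(m-1).$$
The maximizer $u_*$ of $f'$ on $(0,1)$ satisfies $u_*^m=\frac{m-1}{mM-1}\in[\frac1{2M},\frac1M]$. So $u_*\in[\frac13,\frac12]$. The chain $\Psi(z)=8f(u_*+z/8)/f'(u_*)$ therefore satisfies
$$\Psi'(0)=1,\qquad0<\Psi'(z)\le e^{-(m-1)z^2/128}\quad(z\in I).$$

Put $G_0=h_k\,\Psi\circ Z$. Since $\rho'\ge N^{-O(1)}$ and $|Z'|\le B^{O(k)}$, some $m=N^{O(1)}$ gives $|G_0'|\le1/(2N)$ wherever $|Z|\ge\rho'$. By Step 1 and (9), every other point lies in some $V_j$ and has $0\le\sigma_jG_0'\le h_j+2N^{-3}$. At the zero of type $j$, we have $\sigma_jG_0'\ge h_j-2N^{-3}$.

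So $G_0$ satisfies both conclusions with $1/(2N)$ in place of $1/N$. Finally, take $G=G_0+\eta G_0^2$ with $\eta>0$ small, which makes the leading coefficient positive. ∎

### B.4 Proof of Theorem 4

Put $X(\lambda)=\lambda T(\lambda)$.

*Necessity.* By (5), a scheme that $\varepsilon$-follows $T$ satisfies
$$|s_\lambda-X(\lambda)|\le\varepsilon\qquad(\lambda\in\Lambda).\tag{10}$$
For $\mu<\lambda$ we have $s_\mu<s_\lambda$, so $X(\mu)\le X(\lambda)+2\varepsilon$. Let $\varepsilon\to0$.

*Sufficiency.* Implied constants below depend only on $\Lambda$ and on the bounds for $T$. Let $S=X(\beta)+1$, and let $n$ be large. Put
$$\kappa=\frac{\beta-\alpha}n,\qquad\mu_j=\alpha+j\kappa,\qquad z_j=X(\mu_j)+\frac j{n^2}\qquad(0\le j\le n).$$
Consider the points $z_j$ and the $n$ midpoints between consecutive ones. Their images under $s\mapsto s^2/S^2$ have gaps $\Omega(n^{-2})$ and stay away from $0$ and $1$.

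Apply Lemma 15 to these $2n+1$ images, with $N=n^3$. Use the height $S^2(\mu_j+2\kappa)/(2z_j)$ for $z_j$, whose sign is positive, and the height $1/N$ for each midpoint. By Proposition 3,
$$P(s)=\frac{2s}{S^2}\,G'\Big(\frac{s^2}{S^2}\Big)$$
is the link of an oblivious scheme of depth $n^{O(1)}$.

The intervals of Lemma 15 pull back to intervals $J_j$ of length $O(n^{-6})$ around the $z_j$, and to similar intervals around the midpoints. On $[0,S]$ we have:

- $P\ge-O(n^{-3})$ everywhere;
- $|P|=O(n^{-3})$ outside $\bigcup_jJ_j$;
- $\max_{J_j}P\in[\mu_j+\kappa,\mu_j+3\kappa]$.

In particular, $\int_0^S|P|=O(n^{-3})$.

Let $\omega_n=\max_j\big(X(\mu_{j+1})-X(\mu_j)\big)$ and $\delta=4\omega_n+2/n$. Take $\lambda\in[\mu_j,\mu_{j+1}]$. The link reaches $\lambda$ in $J_j$, so $s_\lambda\le X(\lambda)+2/n\le S$. Every $J_i$ with $i\ge j-3$ lies to the right of $X(\lambda)-\delta$. On every $J_i$ with $i\le j-4$, and outside the intervals, $P\le\lambda-\kappa$. Lemma 11 gives
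$$\mathcal E(\lambda,T(\lambda))\le12\,\omega_n+O(1/n),$$
uniformly on $\Lambda$. Since $s(t)$ stays in $[0,S]$, we also have $w_\lambda\ge-O(n^{-3})$.

Uniform continuity gives $\omega_n\to0$. If $T$ is Lipschitz, then $\omega_n=O(1/n)$, with a constant that also depends on the Lipschitz constant. So $n=O(1/\varepsilon)$ suffices. ∎

## Appendix C. Proof of Theorem 6

We use two facts about a chain $F$.

**(a) $F'$ changes sign at each of its real zeros.** The order of vanishing of $F-F(x)$ at $x$ is the product of the corresponding orders for the factors of $F$. It is thus a power of two, so every zero of $F'$ has odd multiplicity.

**(b) $|F'|^{-1/2}$ is convex on every interval where $F'\ne0$.** The Schwarzian derivative $\mathcal Sf=f'''/f'-\frac32(f''/f')^2$ is nonpositive for polynomials of degree one or two. It satisfies $\mathcal S(f\circ g)=(\mathcal Sf\circ g)\,g'^2+\mathcal Sg$, so $\mathcal SF\le0$. Finally, $(|F'|^{-1/2})''=-\frac12|F'|^{-1/2}\,\mathcal SF$.

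*Part 1.* By hypothesis, $P\ge0$ on $[0,s_\lambda]$. By (a), $P>0$ on $(0,s_\lambda]$. By (b), $P^{-1/2}$ is convex on this interval. Its minimum is at the right endpoint, so it is nonincreasing. Hence $P$ is nondecreasing on $[0,s_\lambda]$, and so is $w_\lambda$ in time.

Write $P(s)=2sG'(s^2)$ and $y=s_\lambda^2$. By (b) applied to $G$, the function $\psi=(G')^{-1/2}$ is convex on $(0,y]$. For $0<\mu\le\lambda$, equation (5) gives
$$\bar T(\mu)=\frac{s_\mu}{P(s_\mu)}=\frac12\,\psi(s_\mu^2)^2.$$
The inequality $P'(s_\lambda)\ge0$ is equivalent to $\psi'(y)\le\psi(y)/(4y)$. So for $0<z<y$, convexity gives
$$\psi(z)\ge\psi(y)-\psi'(y)(y-z)\ge\psi(y)\Big(1-\frac{y-z}{4y}\Big)>\frac34\,\psi(y).$$
Take $z=s_\mu^2$ and square.

*Part 2.* By Lemma 12, there are chains $G_n\to-1/(1+y)$ in $C^1([0,1])$. Adding a small positive multiple of $G_n^2$ makes their leading coefficients positive. For large $n$, the links $2sG_n'(s^2)$ are positive on $(0,1]$. They converge uniformly there to
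$$P_*(s)=\frac{2s}{(1+s^2)^2},$$
which is strictly increasing on $[0,1/\sqrt3]$.

Fix $0<x<x'<1/\sqrt3$, and put $\mu=P_*(x)$ and $\lambda=P_*(x')$. Then $s_\mu\to x$ and $s_\lambda\to x'$. So $w_\lambda\ge0$ for large $n$, and
$$\frac{\bar T(\lambda)}{\bar T(\mu)}\to\Big(\frac{1+x'^2}{1+x^2}\Big)^2.$$
This tends to $16/9$ as $x\to0$ and $x'\to1/\sqrt3$.

*Part 3.* Suppose that a scheme with $w_\lambda\ge0$ on $\Lambda$ $\varepsilon$-follows $T$, and let $\mu<\lambda$ lie in $\Lambda$. By part 1, $w_\lambda\ge\mu$ once $s(t)\ge s_\mu$. From then on,
$$\big|w_\lambda-\lambda\,\mathbb I_{\{t>T(\lambda)\}}\big|\ge\min(w_\lambda,\lambda-w_\lambda)\ge\frac\mu\lambda\,(\lambda-w_\lambda).$$
Integration gives $0\le s_\lambda-s_\mu\le\lambda\varepsilon/\mu$. By (10), letting $\varepsilon\to0$ shows that $\lambda T(\lambda)=\mu T(\mu)$.

Conversely, let $\gamma=2^L-1$. Zero initialization with a suitable $d_1$ has the link $P(s)=(s/c)^\gamma$. It reaches $\lambda/2$ and $\lambda$ at points $c+O(1/\gamma)$, uniformly on $\Lambda$, and $\int_0^cP=c/(\gamma+1)$. Lemma 11, with $\kappa=\lambda/2$ and $\delta=O(1/\gamma)$, gives $\mathcal E(\lambda,c/\lambda)=O(2^{-L})$. ∎

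## Appendix D. Bounds on the depth

### D.1 Proof of Theorem 7

If $P(0)\ge\lambda$, then $w_\lambda\ge\lambda$ at all times, so $\mathcal E(\lambda,\tau)\ge\lambda\tau$. Assume that $P(0)<\lambda$, and let $\gamma=2^L-1$.

We use Markov's inequality: a polynomial $p$ of degree at most $\gamma$ satisfies $\max_J|p'|\le2\gamma^2|J|^{-1}\max_J|p|$ on every compact interval $J$ of positive length.

The set $\Omega=\{s\in[0,s_\lambda]:|P(s)|<\lambda/2\}$ is a finite union of intervals. Let $J$ be the closure of one of its components. Then $|P|=\lambda/2$ at the right endpoint of $J$, and $|P'|\le\gamma^2\lambda/|J|$ on $J$. Hence $|P|\ge\lambda/4$ on at least a fraction $1/(4\gamma^2)$ of $J$.

Let $t_0$ be the total time during which $|w_\lambda|<\lambda/2$. Let $t_1$ be the total time during which $\lambda/4\le|w_\lambda|<\lambda/2$. On $\Omega$, the speed $\dot s$ lies between $\lambda/2$ and $3\lambda/2$. Therefore $t_0\le12\gamma^2t_1$.

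By definition, $\mathcal E=\mathcal E(\lambda,\tau)$ satisfies $\mathcal E\ge\lambda t_1/4$ and $\mathcal E\ge\lambda(\tau-t_0)/2$. So
$$\lambda\tau\le2\mathcal E+\lambda t_0\le(2+48\gamma^2)\,\mathcal E\le50\cdot4^L\,\mathcal E.\qquad∎$$

### D.2 Proof of Theorem 8

Let $n=2^j$ be large, and let $m=n^4$. Let $\mathsf C$ be the Chebyshev polynomial of degree $n^2$, which is the $2j$-fold iterate of $2x^2-1$. For $c>0$, put
$$F(s)=c\,\Big[\mathsf C\Big(1-\frac{2(1+s^2)}{n^2}\Big)\Big]^m.$$
By Proposition 3, $P=F'$ is the link of an oblivious scheme of depth $6j+1$.

Let $h(s)=s/\sqrt{1+s^2}$. Its inverse is $X(\lambda)=\lambda T(\lambda)$. We work on $[0,S]$ with $S=X(\beta)+1$, where $h'\ge c_0$ for some $c_0>0$. On this interval $F=c\cos^mu$, with
$$u(s)=2n^2\arcsin\frac{\sqrt{1+s^2}}n,\qquad u'=2n\,h_n,\qquad h_n(s)=\frac{h(s)}{\sqrt{1-(1+s^2)/n^2}}.$$
Note that $h\le h_n\le h+O(n^{-2})$. Choose $c$ so that
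$$P=h_n\cdot\nu(u),\qquad\nu(u)=-\frac{\cos^{m-1}u\,\sin u}{\max|\cos^{m-1}\sin|}.$$

The function $\nu$ has period $\pi$ and maximum $1$. Its denominator equals $m^{-1/2}(1-1/m)^{(m-1)/2}\ge(em)^{-1/2}$. Therefore $\int_0^\pi|\nu|\le2\sqrt{e/m}=O(n^{-2})$. Since $u(S)-u(0)=O(n)$,
$$\int_0^S|P|=\frac1{2n}\int_{u(0)}^{u(S)}|\nu|=O(n^{-2}).$$

Let $\lambda\in\Lambda$ and $\delta=\pi/(2\alpha n)$. On $[0,X(\lambda)-\delta]$, we have $P\le h_n\le\lambda-c_0\delta/2$. On $[X(\lambda),X(\lambda)+\delta]$, we have $h_n\ge\lambda\ge\alpha$. So $u$ advances by at least $\pi$ there, and $P\ge\lambda$ at some point.

Lemma 11 with $\kappa=c_0\delta/2$ gives $\mathcal E(\lambda,T(\lambda))=O_\Lambda(1/n)$. Take $j=\log_2(1/\varepsilon)+O_\Lambda(1)$. ∎

### D.3 Proof of Theorem 9

Let $k=\lfloor1/(8\varepsilon)\rfloor$ and $\lambda_j=1+(j-\frac12)/k$ for $1\le j\le k$. For $\sigma\in\{\pm1\}^k$, define $T_\sigma$ by
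$$\lambda T_\sigma(\lambda)=\lambda+\frac12\sum_{j=1}^k\sigma_j\Big(\frac1{2k}-|\lambda-\lambda_j|\Big)_+.$$
Each $T_\sigma$ is $1$-Lipschitz and takes values in $[\frac12,\frac32]$. It is realizable by Theorem 4.

Suppose that a scheme with link $P$ $\varepsilon$-follows $T_\sigma$. If $\sigma_j=1$, then (10) gives $s_{\lambda_j}>\lambda_j$. If $\sigma_j=-1$, it gives $s_\lambda<\lambda_j$ for some $\lambda$ slightly larger than $\lambda_j$. In both cases,
$$\sigma_j\Big(\lambda_j-\max_{[0,\lambda_j]}P\Big)>0\qquad(1\le j\le k).\tag{11}$$

We count the patterns $\sigma$ for which (11) can hold at a given depth $\ell\le L$. By (8), the links have the form $P=c\,(p_\ell^2)'$, with parameters $(c,b_1,\dots,b_{\ell-1})\in\mathbb R^\ell$. The coefficients of $P$ have degree at most $2^L$ in these parameters. Hence
$$Q=c\prod_{j=1}^k\big(P(\lambda_j)-\lambda_j\big)\operatorname{disc}_s(P-\lambda_j)$$
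is a polynomial in the parameters of degree $D\le3k4^L$. It is not identically zero, as one sees by taking all $b_i=0$ and $c>0$ small.

Condition (11) is open, so every attainable pattern is attained at a point with $Q\ne0$. On a connected component of $\{Q\ne0\}$, the polynomial $P-\lambda_j$ has constant degree and simple roots, none of which equals $0$ or $\lambda_j$. Its number of roots in $(0,\lambda_j)$ is thus constant there. Under (11), this number is zero exactly when $\sigma_j=1$. So each component accounts for at most one pattern.

Milnor (1964, Theorem 2) proved that a real variety in $\mathbb R^p$ defined by polynomials of degree at most $e$ has total Betti number at most $e(2e-1)^{p-1}$. This also bounds its number of components. The set $\{Q\ne0\}$ is homeomorphic to $\{zQ=1\}\subset\mathbb R^{\ell+1}$, so it has at most $(2D+1)^{\ell+1}$ components.

If every $T_\sigma$ could be $\varepsilon$-followed at depth at most $L$, we would get
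$$2^k\le L\,(7k4^L)^{L+1}.$$
For $L\le\varepsilon^{-1/2}/5$, the binary logarithm of the right side is at most $(2/25+o(1))/\varepsilon$. But $k=(1/8-o(1))/\varepsilon$, which is a contradiction for small $\varepsilon$. ∎
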